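# Hallucinating LLMs Can Be Made Bayesian in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Language Models (LLMs) increasingly serve as both prior and proposal in Bayesian inference over open-ended hypotheses, such as the concepts of a Concept Bottleneck Model. Existing samplers that show the data to the LLM are known to target a posterior only if the LLM is exactly Bayesian or its reply probabilities can be evaluated. We remove both requirements. Suppose each reply is a posterior draw under an unknown prior with probability $1-\beta$ and is arbitrary otherwise, for any fixed $\beta<1$. Using replies alone, we construct a Metropolis sampler whose stationary distribution is exactly the posterior of a prior that does not depend on the labels. With $n$ observations, this prior is within $O(\log n)$ nats of the unknown one, and the sampler converges on typical data in polynomial time. Neither bound depends on the size of the hypothesis space or the shape of the prior. The method prompts the LLM with imaginary data whose noise is correlated along the directions in which its replies disagree. In contrast, samplers that prompt only with subsets of the real data can need exponentially many calls.

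## 1 Introduction

Many interpretable models are built from pieces expressed in natural language. A Concept Bottleneck Model (CBM), for instance, predicts a label from the answers to a few human-readable questions [2]. There are effectively infinitely many such questions, and many fit a dataset about equally well. Users therefore need both a way to search over concepts and a reliable account of the remaining uncertainty.

BC-LLM, introduced by Feng et al. [1], addresses both needs with an LLM. The LLM proposes concepts after seeing part of the data, and a Metropolis step checks them against the rest. Feng et al. prove two guarantees. If the proposals are exact partial posteriors, the chain targets the full posterior. If not, it still concentrates on the best concepts as $n\to\infty$, under conditions that include a finite candidate set and a fixed gap to the runner-up.

These results leave open the case that motivates the method: the LLM is imperfect *and* the concepts are still uncertain. LLMs do violate Bayesian coherence [3], and the usual Metropolis correction needs prior and proposal densities, which are unavailable when a reply follows hidden reasoning. Can a statistical wrapper turn an unreliable black box into a Bayesian without giving up its ability to search?

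We show that it can, provided the LLM also accepts imaginary data with correlated noise. Our sampler, **A**udited **I**maginary-data **M**etropolis (AIM), has the following properties.

- **AIM targets an exact posterior for every LLM.** Each LLM defines a prior that does not depend on the labels, and AIM converges to its posterior on every dataset (Theorem 3.4a).
- **AIM is efficient at any constant hallucination rate.** Even if 99% of replies are adversarial, polynomially many calls suffice, and the prior is within $O(\log n)$ nats of the one behind the correct replies (Theorem 3.4b,c).
- **AIM recovers the ideal Bayesian's predictions.** The mean squared difference in predicted probabilities is $O(\log n/n)$, however rich the concept class is (Corollary 4.1).
- **Sample splitting cannot do this.** Samplers that prompt only with subsets of the real labels need exponentially many calls in the worst case, whatever acceptance rule they use (Proposition 3.2).

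## 2 Related work

Samplers with LLM proposals handle the unknown density in several ways. They propose from the LLM's prior so that the density cancels [5], require token log-probabilities [6], assume coherence [1], or omit the prior and proposal ratios and give up detailed balance [4]. Another approach reduces incoherence by prompting or fine-tuning [7]. To our knowledge, no earlier method combines an exact posterior with polynomial cost for a contaminated proposer that can only be sampled.

Defining priors through imaginary data is a classical idea. Our prior, before its audit step, has the form of an expected-posterior prior [8], and its data are generated sequentially as in predictive resampling [9]. LLM-generated data have also been used to build priors [10]. The new difficulty is to choose the imaginary data so that the resulting posterior can be sampled.

A related line of work connects sampling and counting. The standard reduction from counting to sampling needs inverse-polynomial sampling error [11]. Backtracking tolerates large errors in approximate *counts* [12, 13], which we do not have, and hashing [14] needs an oracle that handles hash constraints. Proposition 3.3 estimates densities to a polynomial factor from samples with constant contamination. Our goal is close in spirit to sampling correctors [15], and our contamination model resembles that of list-decodable learning [16].

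Finally, we borrow several tools. Covariance-adapted Gaussian observations come from Eldan's stochastic localization [17, 18]. Our guided walk resembles a guided diffusion bridge [19] and uses the spatial sign covariance [20]. Auxiliary-variable weights follow [21, 22], and the coupling in Lemma A.1 follows [23]. The audit resembles simulation-based calibration [24], although we use it to define the prior.

## 3 Method: AIM

Fix inputs $x_1,\dots,x_n$, and let the label vector $y$ take values in a finite set. A hypothesis $h$ lies in a standard Borel space and has a score vector $f(h)\in\mathbb R^n$ with $\|f(h)\|\le1$. We can evaluate $f(h)$, and we can evaluate and sample a positive likelihood that satisfies
$$|\log p(y\mid h)-\log p(y\mid h')|\le L\|f(h)-f(h')\|.\tag{1}$$
In a logistic CBM, $h$ consists of the concepts and their coefficients. If concepts take values in $[0,1]$ and the coefficients have $\ell_1$ norm at most $\Theta$, we take $f(h)$ to be the logits divided by $\Theta\sqrt n$, and $L=\Theta n$.

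A *prompt* $\mathcal D$ contains some labels, possibly none. It may also contain an imaginary observation $(v,\Omega)$, which states that $v$ was drawn from $\mathcal N(f(h),\Omega)$. For a prior $\pi$, let $\pi(\cdot\mid\mathcal D)$ be the corresponding posterior. The *proposer* is a Markov kernel $Q(\cdot\mid\mathcal D)$, comprising the LLM and any post-processing of its output. Each call returns an independent draw, and we have no other access to $Q$.

**Assumption 3.1** (Hallucination rate $\beta$). There is a prior $\pi$ such that $Q(\cdot\mid\mathcal D)\ge(1-\beta)\,\pi(\cdot\mid\mathcal D)$ for every prompt $\mathcal D$.

The remaining mass may depend on the prompt in any way. The algorithm knows $\beta\in(0,1)$ but not $\pi$. We write
$$\eta=1-\beta,\qquad \kappa=\frac{\beta\log(e/\beta)}{1-\beta},\qquad N=\max\{n,L,1/\beta,1/\eta\},$$
and $m(y)=\int p(y\mid h)\,\pi(dh)$. The letter $C$ denotes absolute constants, and $\varphi(\cdot\,;\mu,\Sigma)$ is the Gaussian density.

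### 3.1 Review: Prompting with the real data

Feng et al. compare three updates, which show the LLM none, all, or part of the labels. With a single concept, each is a *subsampling sampler*: an algorithm that sees $y$, prompts with adaptively chosen subsets $y_S$, and returns one of the replies. The last requirement, which AIM also meets, reflects that only the LLM can put a concept into words.

**Proposition 3.2.** Let $\pi$ be uniform on $h\in\{0,1\}^n$, and let $y_i=h_i$ independently with probability $3/4$. Fix $\beta\in(0,1)$. For every subsampling sampler making at most $e^{n/200}$ calls, there is a proposer satisfying Assumption 3.1 for which the output law $\hat\pi_y$ obeys
$$\mathbb E_{y\sim m}\,\mathrm{TV}\big(\hat\pi_y,\pi'(\cdot\mid y)\big)\ \ge\ \beta-\frac{800}{n}\,\mathrm{KL}(\pi\|\pi')-o(1)$$
for every prior $\pi'$.

Prompting once with all the labels already has error at most $\beta$. In this example, therefore, no accept/reject scheme based on splitting does appreciably better than trusting the LLM. The proof is in Appendix C.

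### 3.2 The imaginary-data walk: Add noise where the replies disagree

We cannot evaluate the probability of a reply, but we can evaluate the probability of a prompt that we generate ourselves. We therefore build a prompt precise enough to nearly determine the reply's scores, and track its density along the way. This takes many small steps, and hallucinations could compound across them. To prevent that, each step adds the most noise in the directions where hallucinations could move the mean.

Set $\sigma=N^{-2}$, $T=10\log N$ and $R=4\sqrt{\log(1/\beta)}$. The walk has $J$ rounds with $M$ calls each. Let $\tau=T/J$ and $\rho_t=(1-\tau)^{t/2}$. The walk receives a context $\bar y$, which is either a label vector or $\emptyset$. It runs either *freely* or *guided* toward a given point $\xi\in\mathbb R^n$, which represents a score vector blurred by $\mathcal N(0,\sigma^2I)$ noise.

**Algorithm 1** (Imaginary-data walk). Start from $b_0=\zeta_0=0$ and $A_0=0$, and write $H_t=(A_t+\sigma^{-2}I)^{-1}$. For $t=0,\dots,J-1$:

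1. Draw $h_1,\dots,h_M\sim Q(\cdot\mid\bar y,\,A_t^{-1}\zeta_t,\,A_t^{-1}+\sigma^2I)$, omitting the imaginary observation when $t=0$. Draw $\xi_j\sim\mathcal N\big(H_t(\zeta_t+\sigma^{-2}f(h_j)),H_t\big)$, and set $X^{(j)}=(\xi_j-b_t)/\rho_t$.
2. Compute
$$\hat U_t=\frac1M\sum_j\frac{X^{(j)}X^{(j)\top}}{\|X^{(j)}\|^2},\qquad \hat x_t=\frac1M\sum_jX^{(j)}\min\Big\{1,\frac R{\|X^{(j)}\|}\Big\}.$$
Set $U_t=\frac12(\hat U_t+I/n)$, $\Sigma_t=\rho_t^2U_t/\tau$ and $q_t=\varphi(\cdot\,;b_t+\rho_t\hat x_t,\Sigma_t)$.
3. Draw $o_t\sim q_t$ if free, or $o_t\sim\mathcal N(\xi,\Sigma_t)$ if guided.
4. Set $b_{t+1}=(1-\tau)b_t+\tau o_t$, $A_{t+1}=A_t+\Sigma_t^{-1}$ and $\zeta_{t+1}=\zeta_t+\Sigma_t^{-1}o_t$.

A free walk ends by drawing $\xi\sim q_J=\varphi(\cdot\,;H_J\zeta_J,H_J)$.

Let $z$ be the transcript of all $J$ rounds. Both modes call the LLM in the same way, so its density cancels between them. For every $Q$,
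$$\mathrm{Free}_{\bar y}(d\xi,dz)=\hat q_{\bar y}(\xi,z)\,\mathrm{Guide}_{\bar y}(dz\mid\xi)\,d\xi,\qquad \hat q_{\bar y}(\xi,z)=q_J(\xi)\prod_{t<J}\frac{q_t(o_t)}{\varphi(o_t;\xi,\Sigma_t)}.\tag{2}$$
The factor $\hat q_{\bar y}$ is computable. Our main technical result is that it approximates the true density of $\xi$.

**Proposition 3.3.** Suppose Assumption 3.1 holds. Let $\delta\in(0,1)$ and $J=M=\lceil(N/\delta)^{C_0}\rceil$, with $C_0$ a large absolute constant. Draw $h\sim\pi(\cdot\mid\bar y)$, $\xi\sim\mathcal N(f(h),\sigma^2I)$ and $z\sim\mathrm{Guide}_{\bar y}(\cdot\mid\xi)$. Let $\nu_{\bar y}$ be the density of $\xi$, and set $D_{\bar y}=\nu_{\bar y}(\xi)/\hat q_{\bar y}(\xi,z)$. Then
$$\mathbb E\log D_{\bar y}\le C\kappa\log N,\qquad \Pr\big\{D_{\bar y}>(N/s)^{C/\eta}\big\}\le s+\delta\quad\text{for all }s\in(0,1].$$

Two properties of $U_t$ drive the proof in Appendix B. Since $U_t$ covers the directions of the replies, hallucinations cost only $O(\kappa\tau)$ nats per round, in any dimension. Since $U_t$ has trace one whatever the LLM says, hallucinations cannot slow the convergence of $b_t$ to $\xi$.

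### 3.3 Putting it together: AIM

AIM uses two walks. A walk that sees no labels defines the prior, and a walk that sees the labels supplies proposals. Write $Q(\cdot\mid\xi)$ for the proposer prompted only with $(\xi,\sigma^2I)$. The parameters $k,\ell,B,\delta$ are specified in Appendix A. Each iteration has four steps.

**Step 1: Propose.** Draw $(\xi,z')\sim\mathrm{Free}_y$, then $z\sim\mathrm{Guide}_\emptyset(\cdot\mid\xi)$ and $h\sim Q(\cdot\mid\xi)$. Write $u=(\xi,z,h)$ and $\omega=(u,z')$, and call this law $\mathrm{Prop}_y$.

**Step 2: Weigh.** Compute
$$W_y(\omega)=p(y\mid h)\,\frac{\hat q_\emptyset(\xi,z)}{\hat q_y(\xi,z')}.$$

**Step 3: Audit.** Hallucinations can give prior mass to states that the proposal rarely finds, which would stall the chain. We downweight these states without looking at $y$, using $k$ independent trials. Each trial draws fresh labels $y'\sim p(\cdot\mid h)$, a transcript $z''\sim\mathrm{Guide}_{y'}(\cdot\mid\xi)$, and unaudited rivals $\omega_1,\dots,\omega_\ell\sim\mathrm{Prop}_{y'}$. It succeeds if
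$$W_{y'}(u,z'')\le B^4\sum_{j\le\ell}W_{y'}(\omega_j).$$
Set $a=1$ if all trials succeed, and $a=1/k$ otherwise.

**Step 4: Accept or reject.** Give the proposal $(\omega,a)$ the weight $aW_y(\omega)$. Accept it with probability equal to its weight divided by the stored weight of the current state, capped at one. The first proposal is always accepted.

**Theorem 3.4.** Let $\beta\in(0,1)$ and $\epsilon\in(0,1/2)$. The parameters of AIM can be chosen from $n,L,\beta,\epsilon$ so that every proposer $Q$ has a prior $\pi_Q$, not depending on $y$, with the following properties.

(a) For every $y$, the law of the current hypothesis converges in total variation to $\pi_Q(\cdot\mid y)$.

(b) Under Assumption 3.1, $\mathrm{KL}(\pi\|\pi_Q)\le C\kappa\log N$.

(c) Under Assumption 3.1, after at most $(N/\epsilon)^{C/\eta^2}$ calls, the law $\hat\pi_y$ of the current hypothesis satisfies
$$\mathbb E_{y\sim m}\,\mathrm{TV}\big(\hat\pi_y,\pi_Q(\cdot\mid y)\big)\le\epsilon.$$

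The bound in (b) does not grow as $\epsilon\to0$, and it vanishes as $\beta\to0$. Some loss is unavoidable. If $Q$ averages the posteriors of $1/\eta$ priors with disjoint supports, each satisfies Assumption 3.1, and one of them has divergence at least $\log(1/\eta)$ from $\pi_Q$.

**Computational cost.** The remaining work consists of annotations, likelihood evaluations, label simulation and Gaussian linear algebra. It is polynomial in $n$ and the number of calls, counting real arithmetic and Gaussian draws at unit cost.

## 4 Applications

### 4.1 Recovering the ideal Bayesian's predictions

Consider a logistic CBM whose labels arrive in order. An ideal Bayesian who knows $\pi$ predicts $p_i=\Pr_\pi(y_i=1\mid y_{<i})$. Averaging raw LLM replies can miss this by a constant at every $i$.

Apply AIM to the data $(i,y_{<i})$ with likelihood $p(y_{<i}\mid h)/n$. This likelihood satisfies (1), so a single prior $\pi_Q$ serves all sample sizes. Let $\hat p_i$ be the mean of $p(y_i=1\mid h)$ under AIM's output law.

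**Corollary 4.1.** Under Assumption 3.1, with the true hypothesis drawn from $\pi$,
$$\frac1n\sum_{i=1}^n\mathbb E(\hat p_i-p_i)^2\le\frac{C\kappa\log N}{n}+2\epsilon.$$

*Proof.* Let $p_i^Q$ be the prediction under $\pi_Q$. Pinsker's inequality, the chain rule and data processing give $2\sum_i\mathbb E(p_i-p_i^Q)^2\le\mathrm{KL}(\pi\|\pi_Q)$. Theorem 3.4(c) gives $\frac1n\sum_i\mathbb E(\hat p_i-p_i^Q)^2\le\epsilon$. Combine these bounds with Theorem 3.4(b). ∎

Taking $\epsilon=1/n$ keeps the cost polynomial.

### 4.2 Prompts with uncorrelated noise

An LLM may handle independent noise more reliably than correlated noise. In that case we obtain a weaker guarantee, which still beats the barrier in Proposition 3.2.

**Theorem 4.2.** A variant of AIM uses only prompts in which $\Omega$ is a multiple of the identity, and needs Assumption 3.1 only for those prompts. It satisfies Theorem 3.4 with the bound $C\sqrt n\log N\log(4/\eta)$ in (b) and with $N^{C\sqrt n\log(4/\eta)}\epsilon^{-C}$ calls in (c).

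The proof is in Appendix D.

## 5 Discussion

A black-box proposer that is Bayesian only a constant fraction of the time is enough for coherent Bayesian inference in polynomial time. This holds over infinite hypothesis spaces, with no gap condition and no access to densities. Splitting the real data cannot achieve it, while imaginary data can.

*Limitations and future work.* The polynomial has high degree, and we have not tested AIM on real LLMs. Assumption 3.1 is neither weaker nor stronger than the conditions of the consistency theorem in [1]. It concerns whole hypotheses, so $\eta$ may shrink with the number of concepts, and it must hold on precise imaginary prompts. The convergence rate is an average over $y\sim m$, although the stationary distribution is exact for all $y$. This paper does not settle whether the cost can be polynomial in $1/\eta$ or whether the factor $\log N$ is necessary.

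## Appendix

## A Proof of Theorem 3.4

We use Proposition 3.3 only through its bound on $\mathbb E\log D_\emptyset$ and a tail bound of the form
$$\Pr\{D_{\bar y}>e^\Lambda s^{-\lambda}\}\le s+\delta,\tag{3}$$
where $\Lambda,\lambda\ge0$ do not depend on $\delta$. Here $\Lambda=C\eta^{-1}\log N$ and $\lambda=C/\eta$. Define $B(s)=2e^4\eta^{-1}e^\Lambda s^{-\lambda-1}$ and choose, in this order,
$$B_1=B(\epsilon),\quad k=\lceil B_1/\epsilon\rceil,\quad\delta=\frac{\epsilon}{Nk^2},\quad B=B(\delta),\quad\ell=\lceil2B/\delta\rceil.$$
We prove (c) with error $O(\epsilon)$, which suffices after rescaling $\epsilon$.

*Step 1: Exactness.* Define the unaudited prior and its joint law with the data by
$$\Pi_0(du)=\mathrm{Free}_\emptyset(d\xi,dz)\,Q(dh\mid\xi),\qquad \Gamma(y,d\omega)=\Pi_0(du)\,p(y\mid h)\,\mathrm{Guide}_y(dz'\mid\xi).$$
Then $\Gamma$ is a probability measure. Call its $y$-marginal $m_0$. Applying (2) to both walks gives
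$$W_y(\omega)\,\mathrm{Prop}_y(d\omega)=\Gamma(y,d\omega).\tag{4}$$

The law $\mathrm{Aud}(da\mid u)$ of the audit does not involve $y$. Let $\pi_Q$ be the $h$-marginal of
$$\Pi(du,da)=Z^{-1}a\,\Pi_0(du)\,\mathrm{Aud}(da\mid u),$$
where $Z\in[1/k,1]$ is the normalizing constant. By (4), AIM is an independence Metropolis sampler with unnormalized target $a\,\Gamma(y,d\omega)\mathrm{Aud}(da\mid u)$. Denote its total mass by $m_*(y)$. Its $h$-marginal is proportional to $\pi_Q(dh)p(y\mid h)$. The weights are positive and finite, so Lemma A.1 proves (a).

*Step 2: Comparison with an ideal law.* Now impose Assumption 3.1. Let $P$ be the law of $(y,\omega)$ under which $h\sim\pi$, $y\sim p(\cdot\mid h)$ and $\xi\sim\mathcal N(f(h),\sigma^2I)$, and $z,z'$ are walks guided toward $\xi$ with contexts $\emptyset,y$.

Let $c$ be the density of $\pi(\cdot\mid\xi)$ with respect to $Q(\cdot\mid\xi)$, so that $c\le1/\eta$. Let $F=p(y\mid h)\big/\int p(y\mid h')\pi(dh'\mid\xi)$. By (2) and Bayes' rule,
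$$\Delta_0:=\frac{dP}{d\Gamma}=D_\emptyset\,c,\qquad\Delta_1:=\frac{dP}{d(m\otimes\mathrm{Prop})}=D_y\,F\,c.$$
Wherever $c>0$, we also have $W_y=m(y)\Delta_1/\Delta_0$.

To bound $F$, draw $h'\sim\pi(\cdot\mid\xi)$. Both $\xi-f(h)$ and $\xi-f(h')$ have the law of $\sigma g$ with $g\sim\mathcal N(0,I)$. By (1), Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E_PF\le\mathbb Ee^{L\|f(h)-f(h')\|}\le\mathbb Ee^{2\|g\|/N}\le e^4\,\mathbb Ee^{\|g\|^2/(4N^2)}\le2e^4.$$
Also $P(\Delta_i<s)\le s$, because $\Delta_i$ is a density with respect to a probability measure. Let $\mathcal E_s$ be the event that both $\Delta_0$ and $\Delta_1$ lie in $[1/B(s),B(s)]$. These bounds, together with (3) and Markov's inequality, give
$$P(\mathcal E_s^c)\le7s\qquad\text{for }\delta\le s\le1.\tag{5}$$

*Step 3: Ideal states pass the audit.* Let $\alpha(u)$ be the probability that one trial fails. When $u$ is drawn from $P$, the trial's triple $(y',u,z'')$ has law $P$. On $\mathcal E_\delta$,
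$$B^{-2}m(y')\le W_{y'}\le B^2m(y').$$
The trial therefore succeeds if this triple and at least one rival lie in $\mathcal E_\delta$.

By (5), $P(\mathcal E_\delta\mid y')\ge1/2$ except with probability $14\delta$. For such $y'$, each rival lies in $\mathcal E_\delta$ with probability at least $1/(2B)$, since $\Delta_1\le B$ there. All $\ell$ rivals miss it with probability at most $e^{-1/\delta}\le\delta$. Hence $\mathbb E_P\alpha(u)\le22\delta$. Extending $P$ to include the audit gives
$$P(a\ne1)\le22k\delta=22\epsilon/(Nk).\tag{6}$$

The law of $(u,a)$ under $P$ has density $Z\Delta_0/a$ with respect to $\Pi$. By data processing,
$$\mathrm{KL}(\pi\|\pi_Q)\le\mathbb E\log D_\emptyset+\log(1/\eta)+P(a\ne1)\log k.$$
Both $\log(1/\eta)$ and $1/N$ are at most $\kappa$, so Proposition 3.3 and (6) prove (b).

*Step 4: The audit removes heavy states.* Call $(y,\omega)$ *heavy* if $W_y(\omega)>2B^4\ell\,m_0(y)$. By (4), the rivals' weights have expected sum $\ell m_0(y')$. Thus a trial whose triple is heavy fails with probability at least $1/2$. Given $u$, that triple has law $\Gamma(\cdot\mid u)$, so $\Gamma(\text{heavy}\mid u)\le2\alpha(u)$.

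Let $\mathrm{hv}(y)$ be the unnormalized target mass of the heavy states. Since $\mathbb E[a\mid u]\le1/k+(1-\alpha(u))^k$,
$$\sum_y\mathrm{hv}(y)\le\frac1k+\int2\alpha(1-\alpha)^k\,d\Pi_0\le\frac3k.\tag{7}$$

*Step 5: Convergence.* Call $y$ *typical* if $P(\mathcal E_\epsilon,\,a=1\mid y)\ge1/2$ and $m_0(y)\le m(y)/\epsilon$. By (5), (6) and Markov's inequality, $y\sim m$ is typical with probability $1-O(\epsilon)$. For typical $y$, the bound $\Delta_0\le B_1$ on $\mathcal E_\epsilon$ gives $m_*(y)\ge m(y)/(2B_1)$. By (7),
$$\sum_{y\text{ typical}}m(y)\frac{\mathrm{hv}(y)}{m_*(y)}\le\frac{6B_1}k\le6\epsilon.$$
For typical $y$, every state that is not heavy has normalized weight
$$aW_y/m_*(y)\le B_2:=4B_1B^4\ell/\epsilon.$$
By Lemma A.1, the average error after $\lceil2B_2\log(1/\epsilon)\rceil$ iterations is $O(\epsilon)$.

Each iteration makes $O(k\ell JM)$ calls. The quantities $k,1/\delta,J,M$ are $(N/\epsilon)^{O(1/\eta)}$, and $B,\ell,B_2$ are $(N/\epsilon)^{O(1/\eta^2)}$. This proves (c). ∎

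**Lemma A.1.** Let an independence Metropolis sampler have a target $\mu$ with positive finite density $w$ relative to its proposal law. Suppose it accepts its first proposal. For every $B>0$, its distance from $\mu$ in total variation after $t$ proposals is at most $2\mu(w>B)+e^{-t/(2B)}$.

*Proof.* We may assume $\mu(w>B)\le1/2$. Regard the sampler as starting from a state of weight zero. Run a second chain from $\omega_0\sim\mu$ with the same proposals and acceptance uniforms. Until that chain moves, every proposal has weight below $w(\omega_0)$. Its first move is therefore accepted by both chains, and they coincide afterwards. If $w(\omega_0)\le B$, each proposal causes this move with probability at least $\mathbb E\min\{1,w/B\}\ge\mu(w\le B)/B\ge1/(2B)$. ∎

## B Proof of Proposition 3.3

We suppress the context $\bar y$, and take $C_0$ large enough that $n\tau\le1/64$. Whatever the LLM replies,
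$$\operatorname{tr}U_t=1,\qquad I/(2n)\preceq U_t\preceq I.$$

*Step 1: Factorization.* Let $\mathcal F_t$ contain the transcript just before $o_t$ is drawn, and let $\mathcal F_J$ contain all of $z$. Let $\nu_t$ be the law of $\xi$ given $\mathcal F_t$.

The likelihood of this partial transcript depends on $(h,\xi)$ only through $\exp(\zeta_t^\top\xi-\xi^\top A_t\xi/2)$. Integrating out $\xi$ shows that the law of $h$ given $\mathcal F_t$ is the $\pi$-posterior for the prompt in line 1. Given also $h$, the law of $\xi$ is the Gaussian in line 1. Hence, if $O_t$ is the law from which the $\xi_j$ are drawn, Assumption 3.1 gives
$$w:=d\nu_t/dO_t\le1/\eta.$$
Both $\nu_t$ and $O_t$ are determined before the calls of round $t$.

Let $p_t(o)=\int\varphi(o;\xi,\Sigma_t)\nu_t(d\xi)$. By the chain rule,
$$D=\prod_{t=0}^Jr_t,\qquad r_t=\frac{p_t(o_t)}{q_t(o_t)}\quad(t<J),\qquad r_J=\frac{\nu_J(\xi)}{q_J(\xi)}.$$
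We will use the following Gaussian identity. If $p$ is the mixture of $\mathcal N(\mu,\Sigma)$ over a random $\mu$, and $\mu'$ is an independent copy, then
$$\int\frac{p(o)^2}{\varphi(o;\mu_0,\Sigma)}\,do=\mathbb E\exp\{(\mu-\mu_0)^\top\Sigma^{-1}(\mu'-\mu_0)\}.\tag{8}$$

*Step 2: The walk approaches $\xi$.* Let $X_t=(\xi-b_t)/\rho_t$. With fresh $g_t\sim\mathcal N(0,I)$,
$$X_{t+1}=\sqrt{1-\tau}\,X_t-\sqrt{\tau/(1-\tau)}\,U_t^{1/2}g_t.$$
If $Y\sim\mathcal N(x,\Sigma)$ and $\operatorname{tr}\Sigma/4\le s<1$, diagonalizing $\Sigma$ gives
$$\mathbb Ee^{\|Y\|^2/8}\le(1-s)^{-1/2}\exp\frac{\|x\|^2}{8(1-s)}.$$
Define $\Psi_t=\log\mathbb E[e^{\|X_t\|^2/8}\mid\mathcal F_t]\ge0$. Taking $s=1/4$ gives $\Psi_0\le1$. Next take $s=\tau/2$ and use $(1-\tau)/(1-\tau/2)\le1-\tau/2$. Jensen's inequality then gives
$$\mathbb E[e^{\Psi_{t+1}}\mid\mathcal F_t]\le\exp\{(1-\tau/2)\Psi_t+\tau/2\}.$$
In particular, $\exp\{\Psi_t+\frac\tau2\sum_{i<t}(\Psi_i-1)\}$ is a supermartingale. By induction and by this property, respectively,
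$$\mathbb Ee^{\Psi_t}\le e,\qquad\mathbb E\exp\Big\{\frac\tau2\sum_{t<J}\Psi_t\Big\}\le e^{1+T/2}.\tag{9}$$

*Step 3: The error in the mean.* Use the coordinate $x=(\xi-b_t)/\rho_t$, and define
$$\bar x=\mathbb E_{\nu_t}x,\qquad\tilde x=\mathbb E_{O_t}\Big[(\|x\|\wedge R)\frac x{\|x\|}\Big],\qquad\bar U=\mathbb E_{O_t}\frac{xx^\top}{\|x\|^2}.$$
Then
$$\bar x-\tilde x=\mathbb E_{O_t}\Big[\big(w\|x\|-\|x\|\wedge R\big)\frac{x}{\|x\|}\Big].$$
Put $G_t=\mathbb E_{O_t}(w\|x\|-\|x\|\wedge R)^2$. By Cauchy–Schwarz, $(\bar x-\tilde x)(\bar x-\tilde x)^\top\preceq G_t\bar U$. Also $\bar U\preceq2(1+nd_t)U_t$, where $d_t=\|\hat U_t-\bar U\|_F$. Consequently,
$$(\bar x-\hat x_t)^\top U_t^{-1}(\bar x-\hat x_t)\le4(1+nd_t)G_t+4n\|\hat x_t-\tilde x\|^2.\tag{10}$$
Given the earlier rounds, $G_t$ is fixed, $\mathbb Ed_t\le M^{-1/2}$ and $\mathbb E\|\hat x_t-\tilde x\|^2\le R^2/M$.

To bound $G_t$, write
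$$w\|x\|-\|x\|\wedge R=w(\|x\|-R)_++(w-1)(\|x\|\wedge R).$$
Since $\mathbb E_{O_t}(w-1)^2\le\beta/\eta$,
$$G_t\le\frac2\eta\,\mathbb E_{\nu_t}(\|x\|-R)_+^2+\frac{2R^2\beta}\eta.$$
The choice of $R$ gives $(\|x\|-R)_+^2\le16\beta e^{\|x\|^2/8}$, and Jensen's inequality gives $\mathbb E_{\nu_t}\|x\|^2\le8\Psi_t$. Together with (9), these yield
$$\mathbb EG_t\le C\kappa,\qquad G_t\le C(1+\Psi_t)/\eta.\tag{11}$$

*Step 4: The cost of one round.* For $t<J$, identity (8) gives $\mathbb E[r_t\mid\mathcal F_t]=\mathbb Ee^\gamma$, where $x,x'$ are independent under $\nu_t$ and
$$\gamma=\tau(x-\hat x_t)^\top U_t^{-1}(x'-\hat x_t).$$
Put $V=\|x\|^2+\|x'\|^2+2R^2$. Then $|\gamma|\le2n\tau V\le V/32$, so
$$e^\gamma\le1+\gamma+\gamma^2e^{|\gamma|}\le1+\gamma+Cn^2\tau^2e^{V/16}.$$
The mean of $\gamma$ is $\tau$ times the left side of (10). The mean of $e^{V/16}$ is at most $\beta^{-2}e^{\Psi_t}$. Therefore
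$$\mathbb E[r_t\mid\mathcal F_t]\le\exp(4\tau G_t+e_t),\tag{12}$$
where
$$e_t=4n\tau\big(d_tG_t+\|\hat x_t-\tilde x\|^2\big)+Cn^2\tau^2\beta^{-2}e^{\Psi_t}.$$
Since $\kappa\le N$ and $R^2\le16N$, taking $C_0$ large gives
$$\sum_{t<J}\mathbb Ee_t\le CT\big(N^2M^{-1/2}+N^4\tau\big)\le\delta/N.\tag{13}$$

*Step 5: The final draw.* Since $U_t\preceq I$,
$$H_J^{-1}\succeq\Big(1+\tau\sum_{t<J}(1-\tau)^{-t}\Big)I\succeq(1-\tau)^{1-J}I\succeq\tfrac12N^{10}I.$$
The law $\nu_J$ is a mixture of translates of $q_J$ by $\sigma^{-2}H_Jf(h)$. By (8),
$$\mathbb E[r_J\mid\mathcal F_J]\le\exp(\sigma^{-4}\|H_J\|)\le e^{1/N}.\tag{14}$$

*Step 6: Summation.* Jensen's inequality and (11)–(14) give
$$\mathbb E\log D\le C\kappa T+2/N\le C\kappa\log N.$$
For the tail bound, let $\mathcal M=\prod_{t\le J}r_t/\mathbb E[r_t\mid\mathcal F_t]$, which has mean one. Then
$$\log D\le\log\mathcal M+\frac C\eta\Big(T+\tau\sum_{t<J}\Psi_t\Big)+\sum_{t<J}e_t+1.$$
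By Markov's inequality, (9) and (13), the following all hold with probability at least $1-s-\delta$:
$$\mathcal M\le\frac2s,\qquad\frac\tau2\sum_{t<J}\Psi_t\le1+\frac T2+\log\frac2s,\qquad\sum_{t<J}e_t\le1.$$
On this event, $\log D\le C\eta^{-1}\log(N/s)$. ∎

## C Proof of Proposition 3.2

*Step 1: A proposer that leaks labels.* A *tag* is a set of $r=\lceil n/100\rceil$ positions with a label for each. For large $n$, there are at most $(200e)^r\le e^{0.07n}$ tags. Assign every $h\in\{0,1\}^n$ an independent uniform tag.

On a prompt $y_S$, the proposer tosses a coin with heads probability $\beta$. Suppose it lands heads and $|S|\ge n/2$. The proposer then samples the posterior conditioned on the tag of $h$ being the first $r$ positions of $S$ with their labels, provided such an $h$ exists. In all other cases, and on all other prompts, it samples the posterior. Assumption 3.1 holds.

Let $E_y$ contain every $h$ whose tag agrees with $y$, and every $h$ that itself agrees with $y$ in fewer than $0.7n$ positions.

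*Step 2: Posteriors avoid $E_y$.* For any assignment of tags and any $h$, Hoeffding's inequality gives
$$\Pr_{y\sim p(\cdot\mid h)}(h\in E_y)\le(3/4)^r+e^{-n/200}\le2e^{-n/400}.$$
Let $m'$ be the law of $y$ under $\pi'$. Then $\mathbb E_{m'}\pi'(E_y\mid y)\le2e^{-n/400}$. Also $\mathbb E_m\log_+(m/m')\le\mathrm{KL}(\pi\|\pi')+1$. Splitting according to whether $m/m'$ exceeds $e^{n/800}$ gives
$$\mathbb E_m\pi'(E_y\mid y)\le\frac{800(\mathrm{KL}(\pi\|\pi')+1)}n+2e^{-n/800}.\tag{15}$$

*Step 3: The sampler cannot avoid $E_y$.* Implement the conditioning by drawing from the posterior until the tag matches. Compare this with an experiment in which every draw receives a fresh tag. The two experiments can be coupled until some hypothesis is drawn twice.

In the second experiment, the expected total number of draws is at most $e^{0.075n}$, so with probability $1-o(1)$ there are at most $e^{0.1n}$. Each posterior has atoms of mass at most $(3/4)^n$. A repeat among these draws thus has probability at most $e^{0.2n}(3/4)^n=o(1)$.

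With fresh tags, each reply is a posterior draw whichever way its coin lands. The sampler's view is therefore independent of the coins, and the reply it returns has a heads coin with probability $\beta$. Such a reply lies in $E_y$ if its prompt had $|S|\ge n/2$. A reply to a smaller prompt has expected agreement with $y$ at most $5n/8$. By Hoeffding's inequality and a union bound, all those replies lie in $E_y$ except with probability $e^{n/200-n/100}$.

Hence the output lies in $E_y$ with probability at least $\beta-o(1)$, on average over tags. Fix an assignment that attains this bound, and subtract (15). ∎

## D Proof of Theorem 4.2

In Algorithm 1, take $U_t=I/n$ and
$$J=\lceil32\sqrt n\,T\rceil,\qquad M=\Big\lceil\frac{16J^2e^{\sqrt n}}{\eta\delta^2}\Big\rceil,\qquad q_t=\frac12\varphi(\cdot\,;b_t,\Sigma_t)+\frac1{2M}\sum_j\varphi(\cdot\,;\xi_j,\Sigma_t).$$
Every prompt covariance is now a multiple of the identity. Identity (2) and Steps 1 and 5 of Appendix B are unchanged, and we keep that appendix's notation.

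Given $h$, the vector $X_t$ is Gaussian, with mean of norm at most one and covariance at most $2I/n$. Since $\tau\le1/(32\sqrt n)$,
$$\mathbb Ee^{4n\tau\|X_t\|^2}\le(1-16\tau)^{-n/2}e^{8n\tau}\le e^{\sqrt n}.\tag{16}$$

Let $\iota(\xi')=\varphi(o_t;\xi',\Sigma_t)/p_t(o_t)$, which is the density $d\nu_{t+1}/d\nu_t$. Let $X_t'$ be an independent copy of $X_t$ given $\mathcal F_t$. Applying Jensen's inequality to $1/p_t$, and then Cauchy–Schwarz and (16), gives
$$\mathbb E\int\iota^2d\nu_t=\mathbb E\,\iota(\xi)\le\mathbb Ee^{n\tau\|X_t-X_t'\|^2}\le e^{\sqrt n}.$$
Thus $\int\iota^2d\nu_t\le2Je^{\sqrt n}/\delta$ except with probability $\delta/(2J)$.

Given the earlier rounds, the $\xi_j$ are now independent of $o_t$. Each can be regarded as a draw from $\nu_t$ with probability $\eta$. Replace $\iota(\xi_j)$ by zero for the other draws. The resulting terms are independent, with mean $\eta$ and second moment $\eta\int\iota^2d\nu_t$. By Chebyshev's inequality, their average is at least $\eta/2$ except with a further probability $\delta/(2J)$. Hence
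$$\Pr(r_t>4/\eta)\le\delta/J.$$
Together with (14), this gives (3) with $\Lambda=J\log(4/\eta)+1$ and $\lambda=1$.

The first component of $q_t$, together with (8) and (16), gives $\mathbb Er_t\le2e^{\sqrt n}$. Since $\log r\le\sqrt n+re^{-\sqrt n}$,
$$\mathbb E\log r_t\le\log(4/\eta)+\delta\sqrt n/J+2.$$
Therefore $\mathbb E\log D\le C\sqrt n\log N\log(4/\eta)$. Substituting these two bounds into Appendix A proves the theorem. ∎
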